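# On the Price of Adaptive Early Stopping in Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Rosasco, and Caponnetto showed that kernel gradient descent on $m$ examples can approach the Bayes classifier faster than $1/m$, if it is stopped at a time tuned to the source exponent $r$. We determine how far such rates can be improved when $r$ and the Tsybakov exponent $q$ are unknown. The error is the probability of disagreeing with the Bayes rule. Rates are kernel-independent: the upper bounds hold for every bounded kernel and the lower bounds for one fixed kernel. We characterize the rate exponents that a single algorithm with output in the reproducing kernel Hilbert space can attain simultaneously over all $(r,q)$. All of them are attained by gradient descent with a data-driven choice of the iterate. Adaptation costs at most logarithms where the minimax rate is no faster than $1/m$. Beyond this threshold, no such algorithm is minimax for two values of $r$, and the loss is a power of $m$. This polynomial loss disappears if the stopping time may depend on the test point.

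*Key words and phrases:* Early stopping, Adaptation, Super-fast rates, Proper learning, Minimax testing.

## 1. Introduction

This paper concerns the choice of the stopping time when gradient descent in a reproducing kernel Hilbert space (RKHS) $\mathscr H_K$ is used for classification. Yao, Rosasco, and Caponnetto (2007), cited below as YRC, assume a source condition with exponent $r$ and Tsybakov's noise condition with exponent $q$. For $r>1/2$, their Theorem 2.6 shows that the stopped iterate has the wrong sign on a set of measure $O(m^{-q(2r-1)/(4r+4)})$. This is faster than $1/m$ when $q$ is large. Their stopping time is a function of $r$.

In regression it does little harm not to know $r$, because a hold-out sample finds a good stopping time. We show that classification behaves differently once the error drops below $1/m$. For $q(2r-1)\ge 4r+1$ the situation is as follows.

| Method | Exponent of $1/m$ |
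|---|---|
| Bound of YRC | $q(2r-1)/(4r+4)$ |
| Their argument with the optimal rate in $\mathscr H_K$ | $q(2r-1)/(4r+2)$ |
| Our data-driven stopping time | $q(2r-1)/(4r+1)$ |
| Minimax rate for known $r$ | $q(2r-1)/(4r)$ |

The last gap cannot be closed. For a suitable kernel, an algorithm that improves on the third line at one pair $(r,q)$ falls short of it at another, and it can reach the fourth line for at most one $r$. This holds for every stopping rule and every choice of step sizes. It holds in fact for every *proper* algorithm, that is, one that returns a function in $\mathscr H_K$ plus an offset. Our Main Theorem describes all the possible compromises and shows that early stopping achieves each of them.

The reason for the gap is that an error below $1/m$ can be decided by inputs too rare to occur in the sample. A rule that sees the test point $x$ needs to look for a signal in the single direction $K_x$. A function in $\mathscr H_K$ has to serve all directions at once, so it can react only to a signal that a global test would detect.

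Section 2 states the results and Section 3 relates them to earlier work. Section 4 bounds the sample error in a fixed direction, and Section 5 analyzes the stopping rules. Section 6 contains the lower bounds. Section 7 treats eigenvalue decay, and Section 8 lists open problems.

## 2. Main Results

### 2.1. Definitions and Notations

Let $X$ be a closed subset of a Euclidean space and $K$ a Mercer kernel on $X$, normalized so that $K(x,x)\le1$. Write $K_x=K(x,\cdot)$. A probability measure $\rho$ on $X\times\{-1,1\}$ has marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. The norm of $\mathscr L^2_{\rho_X}$ is $\|\cdot\|_\rho$, and $L_Kf=\int f(x)K_x\,d\rho_X(x)$. With $\operatorname{sign}0=1$, the error of $f$ is

$$D(f)=\rho_X(\operatorname{sign}f\ne\operatorname{sign}f_\rho)=\tfrac14\|\operatorname{sign}f-\operatorname{sign}f_\rho\|_\rho^2 .$$

The excess misclassification risk of $f$ is the integral of $|f_\rho|$ over the same set.

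Fix $R\ge2$ and $B\ge1$. For $r,q\in(0,\infty)$, let $\mathcal P(r,q)$ be the set of $\rho$ such that

$$f_\rho=L_K^rg\ \text{ with }\|g\|_\rho\le R,\qquad \rho_X(|f_\rho|\le s)\le Bs^q\ \text{ for all }s>0.\tag{1}$$

Fix also $\nu\ge1$. An *algorithm* receives $n=\lceil m^\nu\rceil$ independent examples, with the labels of the first $m$ revealed, and returns a function $\hat f$. It may be randomized. The case $\nu=1$ is ordinary supervised learning, and $\nu>1$ allows unlabeled data.

An algorithm is *proper* if $\hat f$ always lies in $\mathscr H_K+\mathbb R$. Gradient descent, ridge regression, support vector machines and kernel logistic regression are proper, however they are tuned. So are their linear combinations.

An algorithm *attains the profile* $a:(0,\infty)^2\to[0,\infty)$ if

$$\sup_{\rho\in\mathcal P(r,q)}\mathbb E\,D(\hat f)\le m^{-a(r,q)+o(1)}\qquad\text{for each }(r,q).$$

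Throughout, $m$ is large and $\ell=(\log m)^2$. Constants $C,c>0$ may depend on the fixed parameters, but not on $m$, $\rho$ or $K$. A probability is *negligible* if it is $O(m^{-k})$ for every $k$, with constants of this kind. A union of $O(\log m)$ negligible events is negligible.

### 2.2. Gradient Descent and Stopping Rules

We use the sample and population iterations of YRC with unit step size, started at zero:

$$f^{\mathbf z}_{t+1}=f^{\mathbf z}_t-\frac1m\sum_{i=1}^m\big(f_t^{\mathbf z}(x_i)-y_i\big)K_{x_i},\qquad f_{t+1}=f_t-L_K(f_t-f_\rho).\tag{2}$$

To describe the rules, suppose that we have two independent labeled samples $\mathbf z,\mathbf z'$ of size $m$ and $n=\lceil m^\nu\rceil$ further inputs. Replacing $m$ by $\lfloor m/3\rfloor$ brings this within the budget of Section 2.1 and changes only constants. Let $J=\{1,2,4,\dots\}\cap[1,m]$ and fix $\tau\in[0,1)$.

*The local rule.* At each point, stop at the last time when the sign is significant:

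$$t(x)=\max\{t\in J:|f_t^{\mathbf z}(x)|>\ell\sqrt{t/m}\},\qquad f^{\rm loc}(x)=f^{\mathbf z}_{t(x)}(x).\tag{3}$$

If the set is empty, put $t(x)=1$. This algorithm is not proper in general.

*The two-path time.* For $t\in J$ with $t\le m/2$, put

$$U_t=\langle f^{\mathbf z}_{2t}-f^{\mathbf z}_t,\ f^{\mathbf z'}_{2t}-f^{\mathbf z'}_t\rangle_K,\qquad W_t=\ell\,t^{3/4}/\sqrt m.\tag{4}$$

Let $t_1$ be the least $t\in J$ such that $t\ge m^\tau$ and $U_k\le4W_k^2$ for all $k\in J\cap[t,m/2]$. After this time the two paths have no detectable common movement.

*The global rule.* For $t\in J$, let $M_t$ count the further inputs at which $f_t^{\mathbf z}$ and $f^{\rm loc}$ have different signs. If $M_{t_1}=0$, put $\hat t_\tau=t_1$. Otherwise let $\hat t_\tau$ be the least minimizer of $M_t$. The output $f^{\mathbf z}_{\hat t_\tau}$ is one iterate of (2), so this algorithm is proper.

None of these rules uses $r$, $q$, $R$ or $B$. Like hold-out selection, they inspect the path before choosing an iterate.

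### 2.3. The Attainable Rates

We first need the benchmark for known parameters. Put

$$a^*(r,q)=\begin{cases}\dfrac{2rq}{q+2+4r},& q(2r-1)\le2,\\[2mm] \dfrac{q(2r-1)}{4r},& q(2r-1)>2.\end{cases}\tag{5}$$

In both cases $0<a^*<q/2$, and in the first case $a^*<1$. Let $t_*$ be the least element of $J$ with $t_*\ge m^{1-2a^*/q}$. Let $K^\circ$ be the linear kernel on a countable dense subset of the unit ball of a Hilbert space, as defined in Section 6.1.

**Theorem 2.1** (Benchmark). *Let $r,q>0$.*

1. *For every kernel and every $\rho\in\mathcal P(r,q)$, both $f^{\mathbf z}_{t_*}$ and $f^{\rm loc}$ satisfy $\mathbb ED\le C\ell^qm^{-a^*}$. Their expected excess risks are at most $C\ell^{q+1}m^{-a^*(q+1)/q}$.*
2. *For the kernel $K^\circ$, every algorithm has $\sup_{\rho\in\mathcal P(r,q)}\mathbb ED(\hat f)\ge c\,m^{-a^*}$.*

So the local rule attains the whole minimax profile. To describe what proper algorithms can do, define

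$$\beta_\tau(r)=\max\Big\{\tau,\frac2{4r+1}\Big\},\qquad b_\tau(r)=\min\Big\{\frac{1-\tau}2,\ \big(r-\tfrac12\big)\beta_\tau(r)\Big\},\tag{6}$$

$$A_\tau(r,q)=\min\big\{a^*(r,q),\ \max\{\nu,\ q\,b_\tau(r)\}\big\}.$$

**Main Theorem.**

1. *For every kernel, every $\tau\in[0,1)$, all $r,q>0$ and all $\rho\in\mathcal P(r,q)$,*
$$\mathbb E\,D(f^{\mathbf z}_{\hat t_\tau})\le C\,\ell^{q+1}\,m^{-A_\tau(r,q)}.$$
2. *For the kernel $K^\circ$, if a proper algorithm attains a profile $a$, then there is $\tau\in[0,1)$ such that $a(r,q)\le A_\tau(r,q)$ for all $(r,q)$.*

Thus, for $K^\circ$, a profile is attainable by a proper algorithm if and only if it lies below some $A_\tau$. Call a pair $(r,q)$ *super-fast* if $a^*(r,q)>\nu$.

**Corollary 2.2.** *Each rule $\hat t_\tau$ attains the exponent $a^*$ at all pairs that are not super-fast. For the kernel $K^\circ$, no proper algorithm attains $a^*$ at two super-fast pairs with different values of $r$.*

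**Proof.** If $a^*\le\nu$, then $A_\tau=a^*$. At a super-fast pair the second case of (5) applies, so $A_\tau=a^*$ requires $b_\tau(r)\ge(2r-1)/(4r)$. This means $\tau\le1/(2r)\le\beta_\tau(r)$. Since $2/(4r+1)<1/(2r)$, it forces $\tau=1/(2r)$. ∎

**Remark 2.3.** The choice $\tau=0$ gives $b_0(r)=(2r-1)/(4r+1)$, the third line of the table. The choice $\tau=1/(2r_0)$ with $r_0>1/2$ gives, for $r>1/2$,

$$b_\tau(r)=\begin{cases}(2r-1)/(4r+1),& r\le r_0-\frac14,\\ (2r-1)/(4r_0),& r_0-\frac14\le r\le r_0,\\ (2r_0-1)/(4r_0),& r\ge r_0.\end{cases}$$

This rule is minimax at $r_0$, but it is worse than $\hat t_0$ for large $r$ and $q$.

For a numerical example, take $K^\circ$, $\nu=1$ and $q=8$. The minimax exponents at $r=1$ and $r=2$ are $2$ and $3$. A proper algorithm with exponent $3$ at $r=2$ has exponent at most $8/5$ at $r=1$, and $\hat t_{1/4}$ attains both values.

**Remark 2.4.** The theorem also measures the value of unlabeled data. Take two pairs with different $r$ and with $a^*>1$ at both. For $K^\circ$, a proper algorithm can attain both minimax exponents if and only if $\nu$ is at least the smaller of them. For sufficiency, tune $\tau$ to the pair with the larger exponent.

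**Remark 2.5.** Under (1), $D$ is at most a constant times the excess risk raised to the power $q/(q+1)$ (YRC, Lemma 6.1). By Jensen's inequality and Theorem 2.1, the minimax exponent for the excess risk is $a^*(q+1)/q$, and attaining it implies attaining $a^*$ for $D$. Hence the impossibility in Corollary 2.2 holds for the excess risk too.

The phenomenon persists under every polynomial decay of the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $L_K$.

**Theorem 2.6** (Eigenvalue Decay). *Let $0<\omega<1$ and $\Gamma\ge2\cdot3^{1/\omega}$. Add the condition $\mu_j\le\Gamma j^{-1/\omega}$ to (1), and consider only pairs with $q(2r-1)>2$. Replace $4r+1$ by $4r+\omega$ in (6), and take $W_t=\ell\,t^{1/2+\omega/4}/\sqrt m$ in (4). Then Theorem 2.1, the Main Theorem and Corollary 2.2 remain true, with the same $a^*$.*

The Main Theorem rests on the next two results, proved in Sections 5 and 6.

**Theorem 2.7** (Two-Path Time). *For every kernel and every $\rho\in\mathcal P(r,q)$,*
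$$\mathbb ED(f^{\mathbf z}_{t_1})\le C\ell^qm^{-qb_\tau(r)}.$$

**Theorem 2.8** (Trade-off). *Suppose that a proper algorithm attains the profile $a$ for the kernel $K^\circ$. Let $r>\frac12$, let $\frac2{4r+1}<\beta\le\frac1{2r}$, and let $q,r',q'>0$. Then*
$$a(r',q')\le\max\Big\{\nu,\ \frac{q'(1-\beta)}2\Big\}\qquad\text{or}\qquad a(r,q)\le\max\big\{\nu,\ q\big(r-\tfrac12\big)\beta\big\}.$$

**Proof of the Main Theorem.** (1) Write $\hat t=\hat t_\tau$ and $d_t=\rho_X(\operatorname{sign}f_t^{\mathbf z}\ne\operatorname{sign}f^{\rm loc})$. Condition on $\mathbf z,\mathbf z'$, and let $\mathbb E'$ denote the conditional expectation. Each $M_t$ is binomial with mean $nd_t$. By Lemma 4.1(3) below, outside an event of probability at most $\epsilon=2|J|e^{-\ell}$,

$$nd_t/2-\ell\le M_t\le2nd_t+\ell\qquad\text{for all }t\in J.$$

In both cases of its definition, $\hat t$ minimizes $M_t$. So outside this event $d_{\hat t}\le4\min_td_t+4\ell/n$. In particular,

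$$\mathbb E'd_{\hat t}\le4d_{t_*}+4\ell/n+\epsilon.$$

Moreover, $\hat t\ne t_1$ requires $M_{t_1}\ge1$, which has probability at most $\min\{1,nd_{t_1}\}$. Hence also

$$\mathbb E'd_{\hat t}\le d_{t_1}+\min\{1,nd_{t_1}\}\,(4d_{t_1}+4\ell/n)+\epsilon\le(5+4\ell)\,d_{t_1}+\epsilon.$$

Now use $|D(f_t^{\mathbf z})-d_t|\le D(f^{\rm loc})$ with Theorems 2.1(1) and 2.7. Since $\epsilon$ is negligible,

$$\mathbb ED(f^{\mathbf z}_{\hat t})\le C\ell^{q+1}\big(m^{-a^*}+\min\{m^{-\nu},m^{-qb_\tau(r)}\}\big),$$

which is the claim.

(2) Theorem 2.1(2) gives $a\le a^*$. It therefore suffices to find $\tau$ such that $a(r,q)\le qb_\tau(r)$ whenever $a(r,q)>\nu$. If there is no such pair, any $\tau$ will do. Otherwise put

$$\tau=\inf\{1-2a(r',q')/q':\ a(r',q')>\nu\}\in[0,1).$$

Fix a pair with $a(r,q)>\nu$. Then $a^*(r,q)>1$, so $r>\frac12$ and $a^*(r,q)=q(r-\frac12)/(2r)$. The definition of $\tau$ gives $a(r,q)\le q(1-\tau)/2$. It remains to show that $a(r,q)\le q(r-\frac12)\beta_\tau(r)$.

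If $\beta_\tau(r)\ge1/(2r)$, this follows from $a\le a^*$. Otherwise take any $\beta\in(\beta_\tau(r),1/(2r)]$. Since $\beta>\tau$, some pair has $a(r',q')>\max\{\nu,q'(1-\beta)/2\}$. The second alternative of Theorem 2.8 must then hold, so $a(r,q)\le q(r-\frac12)\beta$. Let $\beta$ decrease to $\beta_\tau(r)$. ∎

## 3. Discussions on Related Work

### 3.1. Pointwise Bounds versus Comparison Inequalities

YRC pass from regression to classification through comparison inequalities. The optimal kernel-independent regression rates are now known (Bauer, Pereverzev, and Rosasco, 2007; Blanchard and Mücke, 2018; Lin, Rudi, Rosasco, and Cevher, 2020). Inserting them gives the exponents

$$\frac{2r}{2r+1}\cdot\frac q{q+2}\qquad\text{and, for }r>\tfrac12,\qquad\frac{q(2r-1)}{4r+2}.$$

Both are strictly smaller than $A_0(r,q)$ at every pair. Cabannes, Bach, and Rudi (2021) obtain rates faster than $1/m$ for kernel ridge regression from sup-norm concentration. Lai, Li, Huang, and Lin (2024) prove minimax rates for Sobolev kernel classifiers without a margin condition.

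Audibert and Tsybakov (2007) showed that pointwise deviation bounds suffice for plug-in classifiers. Tuo and Zou (2024) showed, for ridge regression in Sobolev spaces, that point evaluation calls for less regularization than $\mathscr L^2$ estimation. Theorem 2.1 combines these ideas with standard testing arguments. It serves here as the benchmark for the Main Theorem.

### 3.2. Perspectives on Adaptation

For kernel regression, adaptation is achieved by hold-out (Caponnetto and Yao, 2010) and by Lepski's principle (Blanchard, Mathé, and Mücke, 2019). For classification at rates slower than $1/m$, it is achieved by aggregation (Tsybakov, 2004). Blanchard, Hoffmann, and Reiß (2018) prove limits on adaptive early stopping that come from the sequential nature of the rule. Our lower bound makes no such restriction.

The local rule (3) is a sign version of the method of Lepski (1990). It is the analogue for gradient descent of the nearest neighbor rule of Balsubramani, Dasgupta, Freund, and Moran (2019).

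### 3.3. Perspectives on Testing and Proper Learning

The denominator $4r+1$ is characteristic of minimax testing, and the $\chi^2$ computation in Section 6 is Ingster's (see Ingster and Suslina, 2003). Testing rates are known to limit adaptive confidence sets (Robins and van der Vaart, 2006). The statistic $U_t$ is a split-sample estimator of a quadratic functional, in the tradition of Bickel and Ritov (1988). Liu and Cheng (2018) study stopping times designed for testing.

Bickel and Ritov (2003) showed that one estimator cannot be efficient for too many functionals at once. Our lower bound is related in spirit, but only signs are scored, and the obstruction vanishes when $r$ is known. Gaps between proper and improper learning occur in other settings (e.g., Daniely and Shalev-Shwartz, 2014), and imitating an improper classifier on unlabeled data is a standard device. We know of no earlier determination of the adaptive rates of proper kernel classifiers.

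## 4. Bounds for the Sample Error in a Fixed Direction

### 4.1. Concentration Inequalities

**Lemma 4.1.** *Let $\xi_i$ be independent centered random vectors in a separable Hilbert space.*

1. *If $\|\xi_i\|\le c_i$, then $\mathbf P(\|\sum\xi_i\|>u)\le2\exp\big(-u^2/(2\sum c_i^2)\big)$.*
2. *If $\|\xi_i\|\le c_0$ and $\sum\mathbb E\|\xi_i\|^2\le V$, then $\mathbf P(\|\sum\xi_i\|>u)\le2\exp\big(-u^2/(2V+2c_0u/3)\big)$.*
3. *If $M$ is a sum of independent $[0,1]$-valued variables, then each of the events $M>2\mathbb EM+u$ and $M<\frac12\mathbb EM-u$ has probability at most $e^{-u}$.*

Parts (1) and (2) are the Hoeffding and Bernstein inequalities of Pinelis (1994). Part (3) is Markov's inequality applied to $e^{\pm M}$.

### 4.2. The Noiseless Iteration

Let $T$ be the restriction of $L_K$ to $\mathscr H_K$, and let $\hat T=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. Both operators lie between $0$ and $I$. The polynomial $g_t(u)=\sum_{k<t}(1-u)^k$ satisfies $0\le g_t(u)\le t$ and $ug_t(u)\le1$ on $[0,1]$. By induction,

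$$f_t=g_t(L_K)L_Kf_\rho,\qquad f_t^{\mathbf z}=\frac1m\sum_iy_i\,g_t(\hat T)K_{x_i}.$$

Let $\bar f_t$ be the sample iteration with $y_i$ replaced by $f_\rho(x_i)$. For $r\ge\frac12$ we identify $f_\rho$ with its version of least norm in $\mathscr H_K$, so that $\|f_\rho\|_K\le R$. Spectral calculus, as in Theorem 2.10 of YRC, gives for $t\ge1$

$$\|f_t-f_\rho\|_\rho\le Ct^{-r},\qquad \|f_t-f_\rho\|_K\le Ct^{1/2-r}\ \ (r\ge\tfrac12),\qquad\|f_t\|_K\le Rt^{1/2-r}\ \ (r<\tfrac12).\tag{7}$$

The last bound uses $u^{1/2+r}g_t(u)\le t^{1/2-r}$.

**Proposition 4.2.** *Let $\rho\in\mathcal P(r,q)$ and $1\le t\le m$. Put $\tilde f_t=f_t$ if $r\ge\frac12$, and $\tilde f_t=\bar f_t$ if $r<\frac12$.*

1. *For each fixed $v\in\mathscr H_K$, outside a negligible event, $|\langle f_t^{\mathbf z}-\tilde f_t,v\rangle_K|\le\frac\ell4\|v\|_K\sqrt{t/m}$.*
2. *Outside a negligible event, $\|f_t^{\mathbf z}-\tilde f_t\|_K\le\frac\ell4\,t/\sqrt m$.*
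3. *$\mathbb E\|\tilde f_t-f_\rho\|_\rho^2\le Ct^{-2r}$.*

*The probability bounds are uniform in $t$ and $v$.*

**Proof.** (1), (2). Given the inputs,

$$f_t^{\mathbf z}-\bar f_t=\frac1m\sum_i\big(y_i-f_\rho(x_i)\big)\,g_t(\hat T)K_{x_i}\tag{8}$$

is a sum of independent centered terms. For its inner product with $v$, Lemma 4.1(1) applies with

$$\sum c_i^2=\frac4m\langle v,\hat Tg_t(\hat T)^2v\rangle_K\le\frac{4t}m\|v\|_K^2.$$

For its norm, the lemma applies with $\sum c_i^2\le4t^2/m$. So (8) satisfies both bounds with $\ell/8$ in place of $\ell/4$. This settles the case $r<\frac12$.

For $r\ge\frac12$ it remains to show that $\|\bar f_t-f_t\|_K\le\frac\ell8\sqrt{t/m}$ outside a negligible event. Put $h_k=f_\rho-f_k=(I-T)^kf_\rho$. Then

$$\bar f_{k+1}-f_{k+1}=(I-\hat T)(\bar f_k-f_k)+(\hat T-T)h_k.$$

Define $\zeta(x)=(h_k(x)K_x)_{k<t}$ in the Hilbert space $\mathscr H_K^t$. By the Cauchy–Schwarz inequality,

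$$\|\bar f_t-f_t\|_K\le\sum_{k<t}\|(\hat T-T)h_k\|_K\le\frac{\sqrt t}m\Big\|\sum_i\big(\zeta(x_i)-\mathbb E\zeta\big)\Big\|.$$

We have $\|\zeta\|\le R\sqrt t\le R\sqrt m$ and

$$\mathbb E\|\zeta\|^2\le\sum_k\langle f_\rho,T(I-T)^{2k}f_\rho\rangle_K\le R^2.$$

Lemma 4.1(2), with $c_0=2R\sqrt m$, $V=mR^2$ and $u=\ell\sqrt m/8$, bounds the probability of failure by $2e^{-c\ell}$.

(3) For $r\ge\frac12$ this is (7). For $r<\frac12$ we use a replace-one stability argument of the kind found in Lei and Ying (2020). Put $\phi_k=\bar f_k-f_\rho$ and $\alpha_k=(\mathbb E\phi_k(x_1)^2)^{1/2}$.

Let $S:\mathscr H_K\to\mathbb R^m$ be evaluation at the inputs, where $\mathbb R^m$ carries the norm $\|v\|_m^2=\frac1m\sum v_i^2$. Let $\mathbf f=(f_\rho(x_i))_i$. Then

$$\mathbf f-S\bar f_k=(I-SS^*)^k\mathbf f=(I-SS^*)^k(\mathbf f-Sf_k)+S(I-\hat T)^kf_k.$$

For $k\ge1$ the norm of this vector is at most $\|\mathbf f-Sf_k\|_m+k^{-1/2}\|f_k\|_K$. Exchangeability and (7) give $\alpha_k\le Ck^{-r}$. Also $\alpha_0\le1$.

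Now replace $x_1$ by an independent copy $x_1'$, and mark the resulting quantities with primes. Since $I-\frac1m\sum_{i\ge2}K_{x_i}\otimes K_{x_i}$ is a contraction, subtracting the two recursions gives

$$\|\bar f_t-\bar f_t'\|_K\le\frac1m\sum_{k<t}\big(|\phi_k(x_1)|+|\phi_k'(x_1')|\big).$$

Furthermore $\phi_t(x_1')=\phi_t'(x_1')+(\bar f_t-\bar f_t')(x_1')$, and $x_1'$ is independent of $\phi_t$. Minkowski's inequality and $t\le m$ yield

$$(\mathbb E\|\phi_t\|_\rho^2)^{1/2}\le\alpha_t+\frac2m\sum_{k<t}\alpha_k\le Ct^{-r}.\qquad∎$$

## 5. Upper Bounds for the Stopping Rules

### 5.1. The Local Rule

**Proof of Theorem 2.1(1).** Put $s=\ell\sqrt{t_*/m}$, so that $\ell m^{-a^*/q}\le s\le\sqrt2\,\ell m^{-a^*/q}$. Let

$$\psi(x)=\max_{t\in J,\ t\ge t_*}|\tilde f_t(x)-f_\rho(x)|.$$

Fix $x$. By Proposition 4.2(1) with $v=K_x$, outside a negligible event,

$$|f_t^{\mathbf z}(x)-\tilde f_t(x)|\le\ell\sqrt{t/m}\qquad\text{for all }t\in J.\tag{9}$$

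Suppose that (9) holds and $|f_\rho(x)|>\max\{4s,2\psi(x)\}$. For every $t\ge t_*$ in $J$, the number $\tilde f_t(x)$ then has the sign of $f_\rho(x)$ and modulus above $2s$. So $f^{\mathbf z}_{t_*}(x)$ has the correct sign and modulus above $s$, which gives $t(x)\ge t_*$. By (3) and (9), $f^{\rm loc}(x)$ has the sign of $\tilde f_{t(x)}(x)$, which is also correct.

Let $j\in\{0,1\}$. By Fubini's theorem, for either classifier, the expected integral of $|f_\rho|^j$ over the set of wrong signs is at most

$$B(4s)^{q+j}+\mathbb E\int_{\{\psi>2s\}}(2\psi)^j\,d\rho_X$$

plus a negligible term. It suffices to bound the second term by $Cs^{q+j}$.

If $q(2r-1)>2$, then $r>\frac12$ and $t_*\ge m^{1/(2r)}$. By (7), $\psi\le Ct_*^{1/2-r}\le Cm^{-a^*/q}\le s$, so the term vanishes.

If $q(2r-1)\le2$, then $t_*\ge m^{(q+2)/(q+2+4r)}$, so $t_*^{-2r}\le s^{q+2}$. Summing Proposition 4.2(3) over the dyadic times $t\ge t_*$ gives $\mathbb E\|\psi\|_\rho^2\le Ct_*^{-2r}$. The term is therefore at most $Cs^{j-2}t_*^{-2r}\le Cs^{q+j}$. ∎

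### 5.2. The Two-Path Time

**Proof of Theorem 2.7.** If $r\le\frac12$, then $b_\tau(r)\le0$ and there is nothing to prove. Let $r>\frac12$. For $t\in J$ with $t\le m/2$, put $\Delta_t=f_{2t}-f_t$. Write the two increments in (4) as $\Delta_t+\eta$ and $\Delta_t+\eta'$.

By Proposition 4.2(1), outside a negligible event, both $|\langle\eta,\Delta_t\rangle_K|$ and $|\langle\eta',\Delta_t\rangle_K|$ are at most $\ell\sqrt{t/m}\,\|\Delta_t\|_K\le W_t\|\Delta_t\|_K$.

Since $\eta'$ is independent of $\mathbf z$, we may also take $v=\eta'$. With Proposition 4.2(2) this gives, outside a negligible event,

$$|\langle\eta,\eta'\rangle_K|\le\ell\sqrt{t/m}\,\|\eta'\|_K\le\ell^2t^{3/2}/m=W_t^2.\tag{10}$$

Hence, outside a negligible event, for all these $t$,

$$\big|U_t-\|\Delta_t\|_K^2\big|\le2W_t\|\Delta_t\|_K+W_t^2.$$

On this event we have the two implications

$$\|\Delta_t\|_K\le W_t\ \Longrightarrow\ U_t\le4W_t^2\ \Longrightarrow\ \|\Delta_t\|_K\le4W_t.\tag{11}$$

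Let $\beta=\beta_\tau(r)<1$, and let $t_2$ be the least element of $J$ with $t_2\ge m^\beta$. The inequality $t^{1/2-r}\le W_t/\ell$ holds for $t\ge m^{2/(4r+1)}$, with equality at that point. So (7) gives $\|\Delta_t\|_K\le W_t$ for $t\ge t_2$, and the first implication gives $t_1\le t_2$.

If $\beta=\tau$, then $t_1=t_2$. Otherwise $\beta=2/(4r+1)$, and the second implication gives

$$\|f_{t_1}-f_{t_2}\|_K\le\sum_{k\in J,\ t_1\le k<t_2}4W_k\le CW_{t_2}\le C\ell\,m^{-(r-1/2)\beta}.$$

In both cases, (7) now yields $\|f_{t_1}-f_\rho\|_K\le C\ell m^{-(r-1/2)\beta}$. Adding (9), we find that for each $x$, outside a negligible event,

$$|f^{\mathbf z}_{t_1}(x)-f_\rho(x)|\le C\ell\big(m^{-(r-1/2)\beta}+m^{-(1-\beta)/2}\big)\le C\ell\,m^{-b_\tau(r)}.$$

The last step is clear if $\beta=\tau$. Otherwise $\beta<1/(2r)$, which implies $(1-\beta)/2>(r-\frac12)\beta$. Fubini's theorem and the noise condition in (1) complete the proof. ∎

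## 6. Lower Bounds

We use the following standard inequalities for probability measures $P,P'$ and an event $E$ (see Tsybakov, 2009, Chapter 2):

$$\mathrm{KL}\le\chi^2,\qquad\mathrm{TV}\le\tfrac12\sqrt{\chi^2},\qquad P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.\tag{12}$$

The data processing inequality for the indicator of $E$ also gives

$$P(E)\log\big(1/P'(E)\big)\le\mathrm{KL}(P\|P')+\log2.\tag{13}$$

If $P_u$ is the law of a label in $\{-1,1\}$ with mean $u$, a direct calculation shows that

$$\sum_y\frac{P_u(y)P_{u'}(y)}{P_{u_0}(y)}=1+\frac{(u-u_0)(u'-u_0)}{1-u_0^2}.\tag{14}$$

In particular, $\mathrm{KL}(P_u\|P_{u_0})\le(u-u_0)^2/(1-u_0^2)$.

### 6.1. The Kernel and the Hard Distributions

Let $\mathbf e_0,\mathbf e_1,\dots$ be an orthonormal basis of a Hilbert space $H$. Let $X$ be the set of finite linear combinations of these vectors with real algebraic coefficients and norm at most one. This set is countable, and we identify it with the closed set $\mathbb N\subset\mathbb R$. Then $K^\circ(x,x')=\langle x,x'\rangle$ is a Mercer kernel with $K^\circ(x,x)\le1$. Its RKHS consists of the functions $\langle w,\cdot\rangle$ with $w\in H$.

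The operator $L_K$ acts on $w$ as $\Sigma=\mathbb E[x\otimes x]$. Suppose that $w=\sum w_jv_j$ is a finite combination of orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_j>0$. Then

$$\langle w,\cdot\rangle=L_K^rg\qquad\text{with}\qquad\|g\|_\rho^2=\sum_jw_j^2\lambda_j^{1-2r}.\tag{15}$$

Fix $N\ge1$ and $p\in(0,\frac14]$, and put $\lambda=p/(4N)$. Let $\pi$ give mass $1-p$ to $\mathbf e_0$ and mass $p/(2N)$ to each of the points $\frac12(\mathbf e_0\pm\mathbf e_j)$, $1\le j\le N$. For $\sigma\in\{-1,1\}^N$, put $u_\sigma=N^{-1/2}\sum_j\sigma_j\mathbf e_j$.

Given rational $s,\alpha\in[0,\frac12]$ and given $\varepsilon\in(0,\frac14]$, define the distribution $\rho(\sigma;s,\alpha,\varepsilon)$ as follows.

- With probability $1-\varepsilon$, the input is drawn from $\pi$.
- With probability $\varepsilon/4$ each, it is one of the four *rare points* $\frac12(\pm\alpha\mathbf e_0\pm u_\sigma)$. These coincide in pairs when $\alpha=0$.
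- The regression function is $f_\rho=\langle\mathbf e_0+su_\sigma,\cdot\rangle$.

Thus $f_\rho(\mathbf e_0)=1$, and $f_\rho\in[\frac14,\frac34]$ at the other atoms of $\pi$. At the rare points $f_\rho=\frac12(\pm\alpha\pm s)$.

**Lemma 6.1.** *For each $(r,q)$ there is $\delta\in(0,\frac14]$ such that $\rho(\sigma;s,\alpha,\varepsilon)\in\mathcal P(r,q)$ whenever*

1. *$p+\varepsilon\le\delta$ and $\varepsilon\le(|\alpha-s|/2)^q$, and*
2. *either $s=0$, or $r>\frac12$ and $s\le\lambda^{r-1/2}$.*

**Proof.** Choose $\delta\le\min\{\frac14,4^{-q}\}$ with $(1-\delta)^{-2r}\le2$. By the sign symmetries of the marginal, $\mathbf e_0$ and $u_\sigma$ are eigenvectors of $\Sigma$. The first eigenvalue lies in $[1-\delta,1]$. The second is $(1-\varepsilon)\lambda+\varepsilon/4\ge\lambda$. So (15) gives $\|g\|_\rho^2\le2+1\le R^2$.

Now consider the set $\{|f_\rho|\le u\}$. For $u<\frac14$ it contains no atom of $\pi$. Its mass is then zero if $u<|\alpha-s|/2$, and at most $\varepsilon\le u^q$ otherwise. For $\frac14\le u<1$ its mass is at most $p+\varepsilon\le4^{-q}\le u^q$. For $u\ge1$ the required bound is trivial. ∎

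### 6.2. Arbitrary Algorithms

**Proof of Theorem 2.1(2).** In each case below the hypotheses share one marginal, so unlabeled inputs carry no information.

Suppose that $q(2r-1)\le2$. Put $s=m^{-a^*/q}$ and $\mu=1/(ms^2)$. Then $\mu^{2r}=s^{q+2}$ and $\mu\le s^q$. Let $N=\lfloor s^q/\mu\rfloor\ge1$. Give mass $\mu$ to each of $\mathbf e_1,\dots,\mathbf e_N$ and the remaining mass to $\mathbf e_0$. Take $f_\rho=\langle\mathbf e_0+s\sum_j\sigma_j\mathbf e_j,\cdot\rangle$.

The noise condition holds because $N\mu\le s^q$. By (15), $\|g\|_\rho^2\le2+s^{q+2}\mu^{-2r}=3$. Flipping one $\sigma_j$ changes the law of the data by a KL divergence of at most $4m\mu s^2/(1-s^2)\le8$. By (12), the error averaged over $\sigma$ is at least $N\mu e^{-8}/4\ge cs^q$.

Suppose that $q(2r-1)>2$. Use the distributions $\rho(\pm1;s,0,\varepsilon)$ with $N=1$ and $\lambda=m^{-1/(2r)}$. Take a rational $s\in[\frac12\lambda^{r-1/2},\lambda^{r-1/2}]$ and $\varepsilon=(s/2)^q\le\lambda$. Lemma 6.1 applies.

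The two regression functions differ by $s$ on a set of mass at most $5\lambda$, where their moduli are at most $\frac34$, and they agree at $\mathbf e_0$. So the KL divergence is at most $\frac{80}7m\lambda s^2\le12$. The functions have opposite signs at $\mathbf e_1/2$, which has mass $\varepsilon/2$. By (12), one of the two errors is at least $c\varepsilon\ge cm^{-a^*}$. ∎

### 6.3. Proper Algorithms

The next proposition confronts a proper algorithm with two families of distributions. In the first, any sizable component of the output along $\mathbf e_1,\dots,\mathbf e_N$ causes mistakes at the rare points. In the second, such a component is necessary. The data do not reveal which family is present.

**Proposition 6.2.** *Let $s\in(0,\frac12]$ be rational, put $\theta^2=\frac43m\lambda s^2$, and suppose that $\theta^4\le N/4$. Let*
$$\Lambda=\big\lceil\sqrt{8(\theta^2+1)}\,\big\rceil,\qquad\alpha=\frac s{4\Lambda},\qquad0<\varepsilon_0,\varepsilon_1\le\frac1n.$$
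*Put $\rho^0_\sigma=\rho(\sigma;0,\alpha,\varepsilon_0)$ and $\rho^1_\sigma=\rho(\sigma;s,s/2,\varepsilon_1)$. Then for every proper algorithm there are $i\in\{0,1\}$ and $\sigma$ such that $\mathbb ED(\hat f)\ge\varepsilon_i/400$ under $\rho^i_\sigma$.*

**Proof.** *Step 1: Removing the rare points from the data.* With probability at least $(1-1/n)^n\ge\frac14$, none of the $n$ inputs is rare. Condition on this event, and count the random seed of the algorithm as part of the data. Under $\rho^0_\sigma$ the data then have a law $Q_0$ that does not depend on $\sigma$. Under $\rho^1_\sigma$ they have a law $Q_\sigma$. In both laws the inputs are drawn from $\pi$.

Let $\sigma$ be uniform. Denote by $P_0$ and $P_1$ the joint laws of $\sigma$ and the data in the two cases. Call it a *failure* if $\hat f$ has the wrong sign at some rare point. Each rare point has mass $\varepsilon_i/4$, and $\frac14\cdot\frac3{64}\cdot\frac14>\frac1{400}$. So it suffices to show that $P_i(\text{failure})\ge\frac3{64}$ for some $i$.

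*Step 2: The information in the data.* At $\frac12(\mathbf e_0\pm\mathbf e_j)$ the label has mean $\frac12$ under $Q_0$ and mean $\frac12\pm s\sigma_j/(2\sqrt N)$ under $Q_\sigma$. At $\mathbf e_0$ it equals $1$ under both. By (14),

$$\int\frac{dQ_\sigma}{dQ_0}\frac{dQ_{\sigma'}}{dQ_0}\,dQ_0=\Big(1+\frac{\theta^2}m\cdot\frac{\langle\sigma,\sigma'\rangle}N\Big)^m.$$

In particular, one labeled example has $\chi^2$ divergence $\theta^2/m$, so $\mathrm{KL}(P_1\|P_0)\le\theta^2$. For the mixture $\bar Q=\mathbb E_\sigma Q_\sigma$ we obtain

$$1+\chi^2(\bar Q\|Q_0)\le\mathbb E_{\sigma,\sigma'}\,e^{\theta^2\langle\sigma,\sigma'\rangle/N}\le e^{\theta^4/(2N)}\le e^{1/8}.$$

Hence $\mathrm{TV}(\bar Q,Q_0)\le\frac14$.

*Step 3: What success requires.* Write $\hat f=\langle w,\cdot\rangle+\text{const}$, with $w_j=\langle w,\mathbf e_j\rangle$, and put $v=(w_1,\dots,w_N)$. The rare points come in opposite pairs and $f_\rho$ is odd. If there is no failure, every rare $x$ with $f_\rho(x)>0$ satisfies $\hat f(x)\ge0>\hat f(-x)$, and therefore $\langle w,x\rangle>0$.

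Under $\rho^0_\sigma$, apply this to $x=\frac12(\alpha\mathbf e_0\pm u_\sigma)$. Success requires

$$|\langle v,\sigma\rangle|<\alpha\sqrt N\,w_0.\tag{16}$$

Under $\rho^1_\sigma$, apply it to $x=\frac12(-\frac s2\mathbf e_0+u_\sigma)$, where $f_\rho(x)=s/4$. Success requires

$$\langle v,\sigma\rangle>\tfrac s2\sqrt N\,w_0=2\Lambda\alpha\sqrt N\,w_0.\tag{17}$$

*Step 4: The dichotomy.* Let $V$ be the event $\|v\|\le2\alpha\sqrt Nw_0$. It depends on the data alone.

Suppose first that $Q_0(V^c)\ge\frac14$. On $V^c$, (16) implies $|\langle v,\sigma\rangle|<\|v\|/2$. Under $P_0$ the signs $\sigma$ are independent of $v$, and $\mathbb E_\sigma\langle v,\sigma\rangle^4\le3\|v\|^4$. By the Paley–Zygmund inequality, $|\langle v,\sigma\rangle|\ge\|v\|/2$ with conditional probability at least $\frac3{16}$. So $P_0(\text{failure})\ge\frac3{64}$.

Suppose instead that $Q_0(V)>\frac34$. Then $P_1(V)=\bar Q(V)\ge\frac12$ by Step 2. On $V$, (17) implies the event $E=\{\langle v,\sigma\rangle>\Lambda\|v\|\}$. Hoeffding's inequality gives $P_0(E)\le e^{-\Lambda^2/2}$. By (13),

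$$P_1(E)\le\frac{2(\theta^2+\log2)}{\Lambda^2}\le\frac14.$$

So $P_1(\text{failure})\ge P_1(V)-P_1(E)\ge\frac14$. ∎

**Proof of Theorem 2.8.** Let $p$ be half the smaller of the constants $\delta$ that Lemma 6.1 gives for $(r,q)$ and $(r',q')$. Take $N=\lceil m^\beta\rceil$, so that $\lambda\asymp m^{-\beta}$. Choose a rational $s\in[\frac12\lambda^{r-1/2},\lambda^{r-1/2}]$. Then

$$s\asymp m^{-(r-1/2)\beta},\qquad\theta^2\asymp m^{1-2r\beta}.$$

Since $\beta>2/(4r+1)$, we have $\theta^4=o(N)$, so Proposition 6.2 applies. Since $\beta\le1/(2r)$, we have $\Lambda\asymp\theta$, and hence

$$\alpha\asymp s/\theta\asymp(m\lambda)^{-1/2}\asymp m^{-(1-\beta)/2}.$$

Take

$$\varepsilon_0=\min\{1/n,(\alpha/2)^{q'}\}\asymp m^{-\max\{\nu,\ q'(1-\beta)/2\}},$$

$$\varepsilon_1=\min\{1/n,(s/4)^q\}\asymp m^{-\max\{\nu,\ q(r-1/2)\beta\}}.$$

By Lemma 6.1, $\rho^0_\sigma\in\mathcal P(r',q')$ and $\rho^1_\sigma\in\mathcal P(r,q)$ for all $\sigma$. One value of $i$ in Proposition 6.2 occurs for infinitely many $m$. The value $i=0$ gives the first alternative of the theorem, and $i=1$ gives the second. ∎

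## 7. Early Stopping under Eigenvalue Decay

**Proof of Theorem 2.6.** Theorem 2.1(1) passes to subclasses. When $q(2r-1)>2$, the distributions used for Theorem 2.1(2) have only two nonzero eigenvalues, both at most one, so they satisfy the decay condition. It remains to prove Theorems 2.7 and 2.8 with $4r+\omega$ in place of $4r+1$. The deductions of Section 2.3 then apply unchanged, because $2/(4r+\omega)<1/(2r)$.

*Upper bound.* We first sharpen Proposition 4.2(2). Let $k=\lceil t^\omega\rceil$, and let $\Pi$ project onto the orthogonal complement of the first $k$ eigenvectors of $T$. Then

$$\mathbb E\|\Pi K_x\|_K^2=\sum_{j>k}\mu_j\le Ct^{\omega-1}.$$

The eigenvalues of $\hat T$ after the $k$th sum to at most $\operatorname{tr}(\Pi\hat T)$. Also $ug_t(u)^2\le\min\{t,t^2u\}$. By Lemma 4.1(3) and $t\le m$, with probability at least $1-e^{-\ell}$,

$$\operatorname{tr}\big(\hat Tg_t(\hat T)^2\big)\le kt+\frac{t^2}m\sum_i\|\Pi K_{x_i}\|_K^2\le C\ell\,t^{1+\omega}.$$

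Apply Lemma 4.1(1) to (8), given the inputs, with $\sum c_i^2=\frac4m\operatorname{tr}(\hat Tg_t(\hat T)^2)$. Adding the bound on $\|\bar f_t-f_t\|_K$ from Section 4, we obtain

$$\|f_t^{\mathbf z}-f_t\|_K\le\tfrac\ell4\,t^{(1+\omega)/2}/\sqrt m$$

outside a negligible event. So the estimate $|\langle\eta,\eta'\rangle_K|\le W_t^2$ of (10) holds with the new $W_t$, and so does (11). The functions $t^{1/2-r}$ and $W_t/\ell$ now cross at $t=m^{2/(4r+\omega)}$. The rest of Section 5.2 is unchanged.

*Lower bound.* Let $2/(4r+\omega)<\beta\le1/(2r)$. In the proof of Theorem 2.8 take $\lambda=m^{-\beta}$, $N=\lceil\lambda^{-\omega}\rceil$ and $p=4N\lambda$, which tends to zero. The orders of $s$, $\theta$, $\alpha$, $\varepsilon_0$ and $\varepsilon_1$ are as before, and again $\theta^4\asymp m^{2-4r\beta}=o(N)$.

It remains to check the decay condition. The operator $\Sigma$ has one eigenvalue at most $1$, and $N$ further nonzero eigenvalues at most $\lambda+\varepsilon_i/4\le2\lambda$. Since $N+1\le3\lambda^{-\omega}$, we have $\mu_j\le2\cdot3^{1/\omega}j^{-1/\omega}$ for all $j$. ∎

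## 8. Conclusion and Open Problems

Under source and Tsybakov conditions, we have determined the kernel-independent rate exponents that a proper kernel classifier can attain simultaneously. Gradient descent with unit step size attains all of them, so other step sizes, losses or penalties cannot improve these exponents. Below the error level $1/n$, where $n$ counts labeled and unlabeled inputs, a single stopping time pays a polynomial price for not knowing $r$. A stopping time that depends on the test point pays at most logarithms.

Three questions remain open. We have not determined the logarithmic factors. For the excess risk we have shown that proper adaptation fails, but we have not identified all attainable profiles. Finally, our lower bounds use a worst-case kernel, and it would be interesting to know which standard kernels show the same gap.
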